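# GRADIENT STOPPING IN CONTINUOUS TIME: A GEOMETRIC-MEAN LAW FOR PHYSICS-INFORMED TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A physics-informed model is trained on the residual of a differential equation but judged by its distance to the solution. If the model class contains a function with error $\varepsilon$ and residual $\rho\gg\varepsilon$, residual minimization guarantees only an error of order $\rho$. We give a continuous-time form of gradient stopping that reaches order $\sqrt{\varepsilon\rho}$, up to the optimization error of its training rounds. The result holds for arbitrary nonconvex model classes with built-in spatial constraints. It covers dissipative linear equations and nonlinear equations with a two-sided energy estimate. These include the periodic Euler and Navier–Stokes equations when the solution and its approximant are Lipschitz. We also prove a matching lower bound, in the worst case over conservative linear systems, for all methods that see the operator only through finitely many of its powers on model outputs. For smooth flows, the guaranteed convergence order improves by one half for Euler and by one for Navier–Stokes. On an oscillator of frequency $\omega$, a shallow ReLU network of width $\gg\omega^{4/3}$ suffices, whereas residual minimization needs width of order $\omega^2$.

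## 1 INTRODUCTION

Physics-informed training fits a model to a differential equation without access to its solution (Raissi et al., 2019). The standard error analysis bounds the distance to the solution by the residual, and then exhibits a model whose residual is small (Mishra & Molinaro, 2023; De Ryck & Mishra, 2024). Residuals contain derivatives, so this guarantee is typically far weaker than the accuracy the same model could reach with supervision.

The PitStop paper (Anonymous) argues that part of this gap is caused by minimizing the residual at all. It blocks backpropagation through the earlier state of each time step and observes much smaller supervised errors. Its convergence theory requires a time discretization, a linear equation and a model that is linear in its parameters, and it does not quantify the gain in accuracy. The paper ends with three questions. How does the result depend on the function approximator? What happens in nonlinear settings? Is there a continuous-time version?

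We address all three. In continuous time, for any model class and a broad family of nonlinear equations, the supervised loss can be brought down to the *geometric mean* of the supervised and physics-informed losses of a good model. For linear finite element spaces, such an estimate is the classical half-order gain of stabilized methods (Johnson et al., 1984). Its proof uses Galerkin orthogonality, which neural networks lack. We replace orthogonality by an antisymmetric comparison between two models, and solve the resulting game by repeated ordinary minimization.

Our contributions are:

- **A continuous-time gradient stopping method.** It evaluates the equation only on models, and needs no time grid, test space or adversarial network.
- **The geometric-mean law.** Under a two-sided energy estimate at the solution and at one reference model, the method has error $O(\sqrt{\varepsilon\rho})$ for every model class. This takes about $\rho/\varepsilon$ rounds, up to a logarithm, provided each round is optimized accurately. For bounded finite classes we also treat fixed random collocation points.
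- **A matching lower bound.** In the worst case over conservative linear systems, no method that sees finitely many powers of the operator on model outputs does better.
- **Consequences for networks.** We obtain improved guarantees for smooth periodic incompressible flows, and a polynomial separation from residual minimization for ReLU networks on the harmonic oscillator.

As in the standard analysis, the optimization error is an explicit term in our bounds. We do not prove that a particular local optimizer makes it small.

## 2 PROBLEM SETUP

**Differential equations** Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. A linear subspace $X\subset H$ encodes smoothness, spatial boundary conditions and constraints such as incompressibility. With time rescaled to $[0,1]$, we consider

$$\partial_t y+g_y=\mathcal A y+\mathcal N(y),\qquad y(0)=y^{\rm init}.\tag{1}$$

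Here $\mathcal A,\mathcal N:X\to H$, and $\mathcal A$ is linear with $(\mathcal Ax,x)\le0$. It may be unbounded. The constraint force $g_y(t)$ is orthogonal to $X$. It is the pressure gradient for incompressible flow and zero in our other examples.

A *field* is a function $u\in H^1(0,1;H)$ with values in $X$, together with a constraint force $g_u$, such that $\mathcal Au,\mathcal N(u),g_u\in L^2(0,1;H)$. We call a field $w$ *$\Lambda$-regular* if

$$\big|\big(\mathcal N(x)-\mathcal N(w(t)),\,x-w(t)\big)\big|\le\Lambda\,|x-w(t)|^2\qquad\text{for all }x\in X,\ t\in[0,1].\tag{2}$$

Throughout, the solution $y$ is a $\Lambda$-regular field, and $\Lambda$ is known. There are three basic cases.

- For dissipative linear equations, such as the heat, wave, Maxwell and Schrödinger equations in their energy spaces, every field is $0$-regular.
- If $\mathcal N$ is $\Lambda$-Lipschitz on $H$, every field is $\Lambda$-regular.
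- For the periodic Euler and Navier–Stokes equations, $X$ consists of divergence-free $C^2$ vector fields, $\mathcal A=\nu\Delta$ and $\mathcal N(u)=-u\cdot\nabla u$. With $f=x-w$, the inner product in (2) equals $-\int(f\cdot\nabla w)\cdot f$. Thus $w$ is $\Lambda$-regular if $|\nabla w|\le\Lambda$ pointwise. The same condition suffices for the periodic Burgers and Korteweg–de Vries equations.

**Loss functions** The physics-informed and supervised losses are

$$\begin{aligned}L_{PI}(u)&=|u(0)-y^{\rm init}|^2+\int_0^1|\partial_tu+g_u-\mathcal Au-\mathcal N(u)|^2\,dt,\\ L_{SV}(u)&=|u(0)-y^{\rm init}|^2+\int_0^1|u-y|^2\,dt.\end{aligned}\tag{3}$$

We also track the final-time error and the dissipation through the nonnegative quadratic form

$$\Gamma(w)=\tfrac12|w(1)|^2-\int_0^1(\mathcal Aw,w)\,dt .$$

**Setup** A *model class* $\mathcal M$ is any set of fields. It need not be convex, closed or bounded. Spatial constraints are therefore built into the models, while the initial condition is penalized.

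Put $\lambda=5\Lambda+\tfrac12$ and equip $H\oplus L^2(0,1;H)$ with the inner product

$$\big\langle(f_0,f),(f_0',f')\big\rangle=(f_0,f_0')+\int_0^1e^{-2\lambda t}\,(f,f')\,dt\tag{4}$$

and its norm $\|\cdot\|$. We identify a field $u$ with $(u(0),u)$ and define its residual as

$$R(u)=\big(u(0)-y^{\rm init},\ \partial_tu+g_u-\mathcal Au-\mathcal N(u)\big).$$

Then $\|u-y\|^2\le L_{SV}(u)\le e^{2\lambda}\|u-y\|^2$, and the same relation holds between $\|R(u)\|^2$ and $L_{PI}(u)$. Unless stated otherwise, $C$ denotes a constant that depends only on $\Lambda$.

The usual energy estimate, recalled in Appendix A.1, is

$$L_{SV}(u)+\Gamma(u-y)\le C\,L_{PI}(u).\tag{5}$$

If some model has $L_{PI}\le\rho^2$, a residual minimizer thus has $L_{SV}\le C\rho^2$. This is the bound we improve.

## 3 METHOD

PitStop writes the defect of a time step as $I_i-E_i$, an implicit part minus an explicit part, and differentiates only $I_i$ with respect to the parameters $\theta$. Let the step have length $2\tau$. Set $m_i=(I_i+E_i)/2$ and $r_i=(I_i-E_i)/(2\tau)$. Since $I_i=m_i+\tau r_i$, the interior part of the PitStop direction is

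$$\sum_i(I_i-E_i,\ \partial_\theta I_i)=\sum_i2\tau\,\big(r_i,\ \partial_\theta m_i+\tau\,\partial_\theta r_i\big).$$

Here $m_i$ approximates the state and $r_i$ the continuous residual. This suggests removing the grid while keeping $\tau$ as a free parameter, which gives the direction

$$\big\langle R(u),\ \partial_\theta u+\tau\,\partial_\theta R(u)\big\rangle.\tag{6}$$

Following (6) directly comes with no global guarantee for a nonconvex class. We instead freeze a *state target* $z$ and a *residual target* $s$, and train on

$$\ell_{z,s}(u)=\langle R(u)+s,\ u-z\rangle+\tau\|R(u)\|^2.\tag{7}$$

If $z=\operatorname{StopGradient}(u)$ and $s=\operatorname{StopGradient}(R(u))$, the gradient of (7) is twice (6). Algorithm 1 holds the targets fixed during a round of training and then moves them.

---

**Algorithm 1** Gradient stopping with rotating targets

1. Choose $\tau\in(0,1]$ and a number of rounds $K$. Set $\kappa=\tau/8$ and $z_0=s_0=0$.
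2. For $k=0,\dots,K-1$, train a model $u_k\in\mathcal M$ on the loss $\ell_k=\ell_{z_k,s_k}$, and set
$$z_{k+1}=\frac{z_k+\kappa u_k-\frac\tau2\big(R(u_k)-s_k\big)}{1+\kappa},\qquad s_{k+1}=\frac{s_k+\kappa R(u_k)+\frac14(u_k-z_k)}{1+\kappa}.\tag{8}$$
3. Return $\hat u=u_k$ with probability $\pi_k=\kappa(1+\kappa)^k/\big((1+\kappa)^K-1\big)$.

---

Without the last term in each numerator, (8) would be an exponential moving average. These two terms feed each discrepancy into the other target with opposite signs, which adds a rotation. The targets are stationary exactly when $z_k=u_k$ and $s_k=R(u_k)$. In that case, (6) vanishes if $u_k$ is a critical point of its training loss.

We measure the quality of training by the average *optimization gap*

$$\zeta=\sum_{k<K}\pi_k\Big(\ell_k(u_k)-\inf_{\mathcal M}\ell_k\Big).$$

The infima are finite whenever $\mathcal M$ contains a $\Lambda$-regular model (Appendix A.2). In our upper bounds, $\mathbb E$ refers to the random choice in line 3.

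## 4 THEORY

The analysis has two independent parts. An energy argument shows that two models can be compared accurately without knowing the solution. An algebraic identity then shows that Algorithm 1 finds models that do well in this comparison. All proofs are in Appendix A.

### 4.1 COMPARING TWO MODELS

Define the computable score

$$G(u,v)=\langle R(u)+R(v),\ u-v\rangle+\tau\big(\|R(u)\|^2-\|R(v)\|^2\big).\tag{9}$$

It satisfies $G(u,v)=-G(v,u)$, and a positive value favors $v$.

**Theorem 1: Comparison inequality**

*Let $v$ be a $\Lambda$-regular field and $\tau>0$. For every field $u$,*

$$G(u,v)\ \ge\ \tfrac14\|u-v\|^2+\tfrac\tau2\|R(u)-R(v)\|^2+e^{-2\lambda}\,\Gamma(u+v-2y)-\Delta,\tag{10}$$

*where $\Delta=(2/\tau+2+16\Lambda)\,L_{SV}(v)+2\tau L_{PI}(v)$.*

The important feature is the small factor $\tau$ in front of $L_{PI}(v)$. An energy estimate for $u-v$ would leave the term $\langle R(v),u-v\rangle$, which costs a full $L_{PI}(v)$. We apply the energy estimate to $u+v-2y$ instead. The remaining residuals are then paired only with the small function $v-y$. Condition (2) is not required of $u$.

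### 4.2 CONVERGENCE AND ACCURACY

**Theorem 2: Geometric-mean law**

*Let $\mathcal M$ be any model class, and run Algorithm 1 for $K\ge9/\tau$ rounds. For every $\Lambda$-regular $v\in\mathcal M$,*

$$\mathbb E\big[L_{SV}(\hat u)+\Gamma(\hat u-y)+\tau L_{PI}(\hat u)\big]\le C\Big(\frac{L_{SV}(v)}\tau+\tau L_{PI}(v)+\zeta+e^{-\tau K/9}\|y\|^2\Big).\tag{11}$$

*If every model in $\mathcal M$ has $L_{PI}\le\rho^2$, the term $L_{SV}(v)/\tau$ may be replaced by $\rho\sqrt{L_{SV}(v)}$.*

For $0<\varepsilon\le\rho$, call a run *tuned to $(\varepsilon,\rho)$* if

$$\tau=\frac\varepsilon\rho,\qquad\zeta\le\varepsilon\rho,\qquad K\ge\frac9\tau\log\Big(3+\frac{\|y\|^2}{\varepsilon\rho}\Big).$$

Suppose that some $\Lambda$-regular model has $L_{SV}\le\varepsilon^2$ and $L_{PI}\le\rho^2$. By (11), a tuned run satisfies

$$\boxed{\ \mathbb E\,L_{SV}(\hat u)\le C\,\varepsilon\rho,\qquad\mathbb E\,L_{PI}(\hat u)\le C\rho^2.\ }\tag{12}$$

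The guarantee on the supervised loss improves on (5) by the factor $\varepsilon/\rho$, while the residual keeps its order. The constant does not depend on the architecture, the dimension or the size of $\mathcal A$. By convexity, the bounds on $L_{SV}$ and $\Gamma$ also hold for the deterministic average $\sum_k\pi_ku_k$.

The condition $\zeta\le\varepsilon\rho$ asks that $\ell_k/\tau$, in which the squared residual has weight one, be minimized to within $\rho^2$. The classical guarantee asks for the same tolerance on $L_{PI}$.

The last sentence of Theorem 2 removes the need to know $\varepsilon$. Once training is restricted to models with $L_{PI}\le\rho^2$, which is an observable condition, a smaller $\tau$ only requires more rounds.

### 4.3 FIXED COLLOCATION POINTS

Let $H=L^2(\mathcal D;\mathbb R^{n_y})$, where $\mathcal D$ has unit volume. For a pair $F=(f_0,f)$, write $F[t,x]=(f_0(x),e^{-\lambda t}f(t,x))$. Draw $N$ independent uniform points in $[0,1]\times\mathcal D$ once, and replace (4) by the sample mean of $F[t,x]\cdot F'[t,x]$. The two targets then become arrays indexed by these points.

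**Theorem 3: Geometric-mean law under sampling**

*Let $\mathcal M$ be finite, with $|u[t,x]|\le B$ and $|R(u)[t,x]|\le B$ for all $u\in\mathcal M$ and all $(t,x)$. Fix a $\Lambda$-regular $v\in\mathcal M$, $\tau\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the points, every sampled run with $K\ge9/\tau$ satisfies*

$$\mathbb E\big[L_{SV}(\hat u)+\Gamma(\hat u-y)+\tau L_{PI}(\hat u)\big]\le C\Big(\frac{L_{SV}(v)}\tau+\tau L_{PI}(v)+\zeta+B^2e^{-\tau K/9}+\frac{B^2\log(|\mathcal M|/\delta)}N\Big),$$

*where $\zeta$ is the optimization gap of the sampled losses.*

For networks stored in finite precision, $\log|\mathcal M|$ is at most the number of stored bits. The sampling term has the fast rate $1/N$ and does not grow as $\tau\to0$.

### 4.4 OPTIMALITY

An algorithm with unrestricted access to the equation could solve it by other means and then fit the solution. A lower bound must therefore specify how the equation is accessed.

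For a linear equation $\partial_ty=\mathcal Ay$, let $V\subset H$ be the span of all values taken by the models. A method has *depth $m$* if it depends on $\mathcal A$ only through the restrictions of $\mathcal A,\mathcal A^2,\dots,\mathcal A^m$ to $V$. It knows $\mathcal M$ and $y^{\rm init}$, may use randomness and unlimited computation, and may return any function, inside or outside $\mathcal M$.

Depth one gives access to the residuals of all models, their parameter derivatives, and their pairings with arbitrary test functions. It includes gradient descent, Gauss–Newton, adaptive loss weighting and Algorithm 1. PitStop with an explicit $m$-stage scheme has depth $m$.

**Theorem 4: The geometric mean is optimal at every finite depth**

*Let $m\ge1$ and $\rho\ge200\varepsilon>0$. There are two finite-dimensional equations $\partial_ty=\mathcal A_\pm y$ with skew-symmetric $\mathcal A_\pm$, a common initial condition and a common two-parameter linear model class, with the following properties.*

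1. *For each equation, some model has $L_{SV}\le\varepsilon^2$ and $L_{PI}\le\rho^2$.*
2. *For every method of depth $m$, the output $\hat u$ satisfies $\mathbb E\int_0^1|\hat u-y|^2dt\ge\varepsilon\rho/200$ on at least one of the two equations.*

These equations have $\Lambda=0$. In this access model, Theorems 2 and 4 therefore determine the worst-case supervised loss for dissipative linear equations up to an absolute constant. Depth one already attains it. Theorem 4 is not a lower bound for any single known equation.

## 5 EXAMPLES

We apply the theory to two equations studied in the PitStop paper. The results are analytical, and we report no numerical experiments.

**Harmonic oscillator** Consider $\partial_ty=i\omega y$ with $y(0)=1$ in $H=\mathbb C\cong\mathbb R^2$. Let $\mathcal M_W$ be the ReLU networks with one hidden layer of $W$ neurons and all weights and biases trainable. Interpolation shows that width $W\gg\omega$ is enough to approximate the solution.

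**Theorem 5: Width separation for ReLU networks**

*Let $W\ge\omega\ge1$.*

1. *A run of Algorithm 1 on $\mathcal M_W$ tuned to $(\omega^2/W^2,\ \omega^2/W)$ has $\mathbb E\,L_{SV}(\hat u)\le C\omega^4/W^3$, with $C$ absolute.*
2. *Every $u\in\mathcal M_W$ with $L_{PI}(u)\le L_{PI}(0)=1$, and hence every residual minimizer, satisfies*
$$\int_0^1|u|^2dt\le\frac2{\omega^2}+30\Big(\frac{W+1}{\omega^2}\Big)^{2/3}.$$

Let $\omega\to\infty$ with $\omega^{4/3}\ll W\ll\omega^2$. The error of Algorithm 1 then tends to zero. On the same architecture, every residual minimizer tends to the zero function, although $|y|=1$. Decay toward zero is the failure seen in the oscillator experiment of the PitStop paper; see also Rohrhofer et al. (2023).

**Euler and Navier–Stokes equations** Consider a classical solution $(y,p)$ on the torus $\mathbb T^d$ with viscosity $\nu\in[0,1]$. Models are pairs of a divergence-free velocity and a pressure. The norms $C^j$ and $L^2$ are taken over space and time.

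**Theorem 6: Convergence orders for incompressible flow**

*Let $\alpha\ge2$, $h\in(0,1]$ and $M>0$ with $Mh^{\alpha-1}\le1$. Suppose that $\mathcal M$ contains a pair $(v,p_v)$ with*

$$\|v-y\|_{C^j}\le Mh^{\alpha-j}\quad(j=0,1,2),\qquad\|\nabla(p_v-p)\|_{C^0}\le Mh^{\alpha-1}.\tag{13}$$

*There are constants $\Lambda,C_0,C_1$, depending only on $d$ and $\|y\|_{C^1}$, such that a run tuned to $\big(C_0Mh^\alpha,\ C_0Mh^{\alpha-2}(h+\nu)\big)$ satisfies*

$$\mathbb E\Big[\|\hat u-y\|_{L^2}^2+|\hat u(1)-y(1)|^2+\nu\|\nabla(\hat u-y)\|_{L^2}^2\Big]\le C_1M^2h^{2\alpha-2}(h+\nu).$$

*If $\alpha\ge3$ is an integer, $p\in C^\alpha$, and $y$ minus its mean has an antisymmetric matrix potential in $C^{\alpha+1}$, then (13) holds for periodized tanh networks with two hidden layers of sufficiently large width $W$ that represent the potential and the pressure. In that case $h\asymp W^{-1/(d+1)}$ and $M=O(\log^3W)$.*

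Up to the factor $M$, the guaranteed errors compare as follows.

| Error | Residual minimization, by (5) | Algorithm 1 | The approximant $v$ |
|---|---|---|---|
| Velocity, $\nu\le h$ (including Euler) | $h^{\alpha-1}$ | $h^{\alpha-1/2}$ | $h^\alpha$ |
| Velocity, fixed $\nu>0$ | $h^{\alpha-2}$ | $h^{\alpha-1}$ | $h^\alpha$ |
| Velocity gradient, fixed $\nu>0$ | $h^{\alpha-2}$ | $h^{\alpha-1}$ | $h^{\alpha-1}$ |

In the last row, training without the solution reaches the full approximation order. Under (13) alone, the two velocity entries for residual minimization cannot be improved (Appendix A.6). We do not claim that they are attained by tanh networks in particular.

## 6 RELATED WORK

The closest mathematical precedent is the theory of stabilized finite elements. For linear equations and linear spaces, the zeros of (6) are Galerkin least-squares solutions (Brooks & Hughes, 1982; Hughes et al., 1989), and the balance in (11) is the half-order estimate of Johnson et al. (1984). Johnson & Saranen (1986) obtained the half-order gain for incompressible flow with finite elements. Peterson (1991) and Zhou (1997) showed that the remaining half order is lost by particular schemes on particular meshes. To our knowledge, the estimate for arbitrary nonconvex classes, the algorithm that attains it, and the lower bound for all methods of finite depth are new.

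Error bounds for physics-informed networks on evolution equations typically follow the pattern of (5) (Mishra & Molinaro, 2023; Zeinhofer et al., 2023; De Ryck & Mishra, 2024). For Navier–Stokes, De Ryck et al. (2024) construct tanh networks with residual of order $h^{\alpha-2}$ up to logarithms. They allow Sobolev regularity and penalized constraints, which is more general than our setting. Dual-norm losses can give best approximation in weaker norms (Rojas et al., 2023; Bachmayr et al., 2024; Cortés Castillo et al., 2026). They require a Riesz map or a test space that is stable for the model class, and dual norms built from the operator itself fall outside Theorem 4. For symmetric problems the first term of (9) is twice a difference of Ritz energies (E & Yu, 2018). Bertoluzza et al. (2024) obtain quasi-optimality for coercive problems by testing against differences of networks.

Gradient stopping goes back to temporal-difference learning, whose approximation bounds rest on projections onto linear spaces (Tsitsiklis & Van Roy, 1997) or convex sets (van der Laan & Kallus, 2026). Amortila et al. (2023) prove lower bounds there through indistinguishable instances.

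Several of our tools have relatives elsewhere. Antisymmetric pairwise tests underlie $\rho$-estimation (Baraud et al., 2017), and frozen targets are standard in reinforcement learning (Mnih et al., 2015). Juditsky & Nemirovski (2016) solve variational inequalities by combining a dual iteration with a minimization oracle. Lorraine et al. (2022) use rotating momentum for games. The matrices in Theorem 4 are modeled on the indeterminate moment problem (Akhiezer, 1965).

## 7 CONCLUSION

The accuracy gain of gradient stopping does not depend on a time grid, a linear equation or a linear model. Under the energy condition (2), and up to optimization error, it brings the supervised loss to the geometric mean of the two losses of a regular reference model. At finite depth, this is the best worst-case guarantee.

Our results concern accuracy at a given model capacity, and make no claim about total running time. The method uses about $\rho/\varepsilon$ training rounds, and its constants grow exponentially in $\Lambda$, as in the usual energy estimates. It remains open whether fewer rounds suffice, when local optimizers achieve a small gap $\zeta$, and whether the law extends to shocks or to penalized spatial constraints.

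## REFERENCES

- N. I. Akhiezer. *The Classical Moment Problem*. Oliver & Boyd, 1965.
- P. Amortila, N. Jiang, C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.
- Anonymous. PitStop: Physics-informed training with gradient stopping. Manuscript.
- M. Bachmayr, W. Dahmen, M. Oster. Variationally correct neural residual regression for parametric PDEs. arXiv:2405.20065, 2024.
- Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* 207, 2017.
- S. Bertoluzza, E. Burman, C. He. WAN discretization of PDEs: best approximation, stabilization, and essential boundary conditions. *SIAM J. Sci. Comput.* 46, 2024.
- A. N. Brooks, T. J. R. Hughes. Streamline upwind/Petrov–Galerkin formulations for convection dominated flows. *Comput. Methods Appl. Mech. Engrg.* 32, 1982.
- P. Cortés Castillo, W. Dahmen, J. Gopalakrishnan. Variationally correct loss functions for nonlinear parametric problems and their neural approximations. arXiv:2610.19296, 2026.
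- T. De Ryck, A. D. Jagtap, S. Mishra. Error estimates for physics-informed neural networks approximating the Navier–Stokes equations. *IMA J. Numer. Anal.* 44, 2024.
- T. De Ryck, S. Lanthaler, S. Mishra. On the approximation of functions by tanh neural networks. *Neural Networks* 143, 2021.
- T. De Ryck, S. Mishra. Numerical analysis of physics-informed neural networks and related models in physics-informed machine learning. *Acta Numerica* 33, 2024.
- W. E, B. Yu. The deep Ritz method. *Commun. Math. Stat.* 6, 2018.
- T. J. R. Hughes, L. P. Franca, G. M. Hulbert. A new finite element formulation for computational fluid dynamics: VIII. *Comput. Methods Appl. Mech. Engrg.* 73, 1989.
- C. Johnson, U. Nävert, J. Pitkäranta. Finite element methods for linear hyperbolic problems. *Comput. Methods Appl. Mech. Engrg.* 45, 1984.
- C. Johnson, J. Saranen. Streamline diffusion methods for the incompressible Euler and Navier–Stokes equations. *Math. Comp.* 47, 1986.
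- A. Juditsky, A. Nemirovski. Solving variational inequalities with monotone operators on domains given by linear minimization oracles. *Math. Program.* 156, 2016.
- J. Lorraine, D. Acuna, P. Vicol, D. Duvenaud. Complex momentum for optimization in games. *AISTATS*, 2022.
- S. Mishra, R. Molinaro. Estimates on the generalization error of physics-informed neural networks for approximating PDEs. *IMA J. Numer. Anal.* 43, 2023.
- V. Mnih et al. Human-level control through deep reinforcement learning. *Nature* 518, 2015.
- T. E. Peterson. A note on the convergence of the discontinuous Galerkin method for a scalar hyperbolic equation. *SIAM J. Numer. Anal.* 28, 1991.
- M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.
- F. M. Rohrhofer, S. Posch, C. Gößnitzer, B. C. Geiger. On the role of fixed points of dynamical systems in training physics-informed neural networks. *TMLR*, 2023.
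- S. Rojas, P. Maczuga, J. Muñoz-Matute, D. Pardo, M. Paszyński. Robust variational physics-informed neural networks. arXiv:2308.16910, 2023.
- J. N. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.
- L. van der Laan, N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2026.
- M. Zeinhofer, R. Masri, K.-A. Mardal. A unified framework for the error analysis of physics-informed neural networks. arXiv:2311.00529, 2023.
- G. Zhou. How accurate is the streamline diffusion finite element method? *Math. Comp.* 66, 1997.

# Appendix

## A MATHEMATICAL PROOFS

For fields $u$ and $v$, we use the abbreviations

$$\xi=u-y,\qquad\eta=v-y,\qquad f=u-v,\qquad q=R(v),\qquad\varphi=R(u)-R(v).$$

### A.1 THEOREM 1

**Statement** Inequality (10) holds for every field $u$ and every $\Lambda$-regular field $v$.

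**Proof**

*Step 1: the linear part.* Let $w$ be a linear combination of fields. Integration by parts gives

$$\int_0^1e^{-2\lambda t}(\partial_tw,w)\,dt=\tfrac12e^{-2\lambda}|w(1)|^2-\tfrac12|w(0)|^2+\lambda\int_0^1e^{-2\lambda t}|w|^2dt.$$

Since $\lambda=5\Lambda+\frac12$ and $(\mathcal Aw,w)\le0$,

$$|w(0)|^2+\int_0^1e^{-2\lambda t}(\partial_tw-\mathcal Aw,w)\,dt\ \ge\ \tfrac12\|w\|^2+e^{-2\lambda}\Gamma(w)+5\Lambda\int_0^1e^{-2\lambda t}|w|^2dt.\tag{14}$$

Constraint forces are orthogonal to $w(t)\in X$, so they drop out of every pairing with $w$. Take $w=\xi$ in (14), and use $R(y)=0$ and (2) at $y$. For every field $u$ this gives

$$\langle R(u),u-y\rangle\ge\tfrac12\|u-y\|^2+e^{-2\lambda}\Gamma(u-y).\tag{15}$$

In particular $\|u-y\|\le2\|R(u)\|$, and (5) follows.

*Step 2: the nonlinear part.* Now take $w=\xi+\eta=u+v-2y$. At a fixed time, put $n_u=\mathcal N(u)-\mathcal N(y)$ and $n_v=\mathcal N(v)-\mathcal N(y)$. By bilinearity,

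$$(n_u+n_v,\xi+\eta)=2(n_u,\xi)+2(n_v,\eta)-\big(\mathcal N(u)-\mathcal N(v),u-v\big).$$

Apply (2) at $y$ to the first two terms, and at $v$ to the third. The third term is where the absolute value in (2) is needed. We have $2|\xi|^2+2|\eta|^2=|w|^2+|f|^2$. Also $|f|^2\le2|w|^2+8|\eta|^2$, because $f=w-2\eta$. Hence

$$(n_u+n_v,w)\le\Lambda\big(|w|^2+2|f|^2\big)\le5\Lambda|w|^2+16\Lambda|\eta|^2.$$

Up to constraint forces, $R(u)+R(v)=\big(w(0),\ \partial_tw-\mathcal Aw-n_u-n_v\big)$. By (14),

$$\begin{aligned}Q:=\langle R(u)+R(v),w\rangle&\ge\tfrac12\|w\|^2+e^{-2\lambda}\Gamma(w)-16\Lambda\|\eta\|^2\\&\ge\tfrac14\|f\|^2+e^{-2\lambda}\Gamma(w)-(2+16\Lambda)\|\eta\|^2.\end{aligned}\tag{16}$$

*Step 3: the score.* We have $f=w-2\eta$ and $R(u)+R(v)=\varphi+2q$. Therefore

$$\begin{aligned}G(u,v)&=Q-2\langle\varphi+2q,\eta\rangle+\tau\|\varphi\|^2+2\tau\langle\varphi,q\rangle\\&=Q+\tau\|\varphi\|^2+2\langle\varphi,\tau q-\eta\rangle-4\langle q,\eta\rangle\\&\ge Q+\tfrac\tau2\|\varphi\|^2-\tfrac2\tau\|\tau q-\eta\|^2-4\langle q,\eta\rangle\\&=Q+\tfrac\tau2\|\varphi\|^2-2\tau\|q\|^2-\tfrac2\tau\|\eta\|^2.\end{aligned}\tag{17}$$

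Insert (16), and use $\|\eta\|^2\le L_{SV}(v)$ and $\|q\|^2\le L_{PI}(v)$. This proves (10). ∎

### A.2 THEOREM 2

**Statement** Every run with $K\ge9/\tau$ satisfies (11). If all models have $L_{PI}\le\rho^2$, then $\rho\sqrt{L_{SV}(v)}$ may replace $L_{SV}(v)/\tau$.

**Proof**

Set $a=1/8$ and $b=\tau/4$, so that $\kappa=4ab$. Define

$$\mathcal E(z,s)=a\|z-v\|^2+b\|s-q\|^2,\qquad\mathcal E_k=\mathcal E(z_k,s_k),\qquad\mathcal E(u)=\mathcal E(u,R(u)),$$

and $\Phi(u)=G(u,v)-\mathcal E(u)$. Theorem 1 states that

$$\Phi(u)\ge\mathcal E(u)+e^{-2\lambda}\Gamma(u+v-2y)-\Delta.\tag{18}$$

*Step 1: an identity for one round.* Put $Z_k=z_k-v$ and $S_k=s_k-q$. For any $u$, substitute $u-z_k=f-Z_k$ and $v-z_k=-Z_k$ into (7). This gives

$$\ell_k(u)-\ell_k(v)=G(u,v)+\langle S_k,f\rangle-\langle Z_k,\varphi\rangle.\tag{19}$$

By (10), the right side is bounded below on $\mathcal M$. So the infima in the definition of $\zeta$ are finite.

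The update (8) is the solution of the linear system

$$z_{k+1}=z_k-2b\big(R(u_k)-s_{k+1}\big),\qquad s_{k+1}=s_k+2a\,(u_k-z_{k+1}).$$

With $f$ and $\varphi$ taken at $u=u_k$, this reads

$$Z_{k+1}-2bS_{k+1}=Z_k-2b\varphi,\qquad S_{k+1}+2aZ_{k+1}=S_k+2af.$$

Add $a$ times the squared norm of the first equation to $b$ times the squared norm of the second. The cross terms on the left cancel, which leaves

$$(1+\kappa)\mathcal E_{k+1}=\mathcal E_k+\kappa\big(\langle S_k,f\rangle-\langle Z_k,\varphi\rangle+\mathcal E(u_k)\big).$$

By (19),

$$(1+\kappa)\mathcal E_{k+1}-\mathcal E_k=\kappa\big(\ell_k(u_k)-\ell_k(v)-\Phi(u_k)\big).\tag{20}$$

*Step 2: summation.* Multiply (20) by $(1+\kappa)^k$, sum over $k<K$, and discard $\mathcal E_K\ge0$. Since $v\in\mathcal M$,

$$\sum_{k<K}\pi_k\Phi(u_k)\le\zeta+\frac{\mathcal E_0}{(1+\kappa)^K-1}\le\zeta+2e^{-\tau K/9}\mathcal E_0.\tag{21}$$

The last inequality uses $\log(1+\kappa)\ge\kappa/(1+\kappa)\ge\tau/9$ and $\tau K\ge9$. The derivation of (21) is algebraic and is valid for any inner product.

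*Step 3: conversion to losses.* Each of $\|\eta\|^2$, $\tau\|q\|^2$ and $\|q\|\|\eta\|$ is at most $\Delta$. Hence $\mathcal E_0=a\|v\|^2+b\|q\|^2\le\|y\|^2+\Delta$. Combining (18) and (21),

$$\mathbb E\big[\mathcal E(\hat u)+e^{-2\lambda}\Gamma(\hat u+v-2y)\big]\le2\Delta+\zeta+2e^{-\tau K/9}\|y\|^2.$$

The triangle inequality gives

$$\|\hat u-y\|^2+\tau\|R(\hat u)\|^2\le16\,\mathcal E(\hat u)+4\Delta.$$

Since $\Gamma$ is a nonnegative quadratic form,

$$\Gamma(\hat u-y)\le2\Gamma(\hat u+v-2y)+2\Gamma(\eta).$$

By (15), $\Gamma(\eta)\le e^{2\lambda}\|q\|\|\eta\|\le e^{2\lambda}\Delta$. Finally, $\tau\le1$ implies $\Delta\le C(L_{SV}(v)/\tau+\tau L_{PI}(v))$. Removing the time weight costs a factor $e^{2\lambda}$, and (11) follows.

*Step 4: bounded residuals.* Suppose that all models have $L_{PI}\le\rho^2$. In the first line of (17), use

$$\|\varphi+2q\|\le2\rho,\qquad\|\varphi\|^2+2\langle\varphi,q\rangle\ge\tfrac12\|\varphi\|^2-2\|q\|^2.$$

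Then (10) holds on $\mathcal M$ with $\Delta$ replaced by

$$\Delta'=(2+16\Lambda)\|\eta\|^2+4\rho\|\eta\|+2\tau\|q\|^2.$$

This quantity also dominates $\|\eta\|^2$, $\tau\|q\|^2$ and $\|q\|\|\eta\|$, so Steps 1–3 apply unchanged. By (15), $\|\eta\|\le2\rho$. Thus $\Delta'\le C\big(\rho\sqrt{L_{SV}(v)}+\tau L_{PI}(v)\big)$. ∎

### A.3 THEOREM 3

**Statement** For a finite class with values and residuals bounded by $B$, the sampled algorithm obeys (11) with probability at least $1-\delta$, with $B^2$ in place of $\|y\|^2$ and the additional term $B^2\log(|\mathcal M|/\delta)/N$.

**Proof**

Fix $u\in\mathcal M$. Evaluate all pairs at one uniform random point $[t,x]$, and define the random variables

$$Y=a|f|^2+b|\varphi|^2,\qquad U=\big(R(u)+R(v)\big)\cdot(f+\tau\varphi)-Y.$$

Their means are $\mathcal E(u)$ and $\Phi(u)$. The vectors $f$, $\varphi$ and $R(u)+R(v)$ have length at most $2B$. Hence $Y\le2B^2$. Since also $|f+\tau\varphi|^2\le16Y$,

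$$|U|\le8B\sqrt Y+Y\le10B\sqrt Y\le15B^2.$$

In particular, the variance of $U$ is at most $100B^2\mathcal E(u)$.

Let $\Phi_N(u)$ be the sample mean of $U$, and put $\sigma=B^2\log(|\mathcal M|/\delta)/N$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $u\in\mathcal M$ satisfies

$$\Phi_N(u)\ge\Phi(u)-C\sqrt{\mathcal E(u)\,\sigma}-C\sigma\ge\Phi(u)-\tfrac12\mathcal E(u)-C\sigma.$$

On this event, (18) gives

$$\Phi_N(u)\ge\tfrac12\mathcal E(u)+e^{-2\lambda}\Gamma(u+v-2y)-\Delta-C\sigma\qquad\text{for all }u\in\mathcal M.$$

The bound is uniform, so it applies to the sample-dependent models $u_k$. Inequality (21) holds for the sampled inner product, with $\Phi_N$ in place of $\Phi$. The sampled value of $\mathcal E_0$ is at most $B^2$. Therefore

$$\mathbb E\big[\tfrac12\mathcal E(\hat u)+e^{-2\lambda}\Gamma(\hat u+v-2y)\big]\le\Delta+C\sigma+\zeta+2B^2e^{-\tau K/9}.$$

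The left side involves only exact norms. We conclude as in Step 3 of Appendix A.2. ∎

### A.4 THEOREM 4

**Statement** For $\rho\ge200\varepsilon$ and any finite depth, there are two conservative systems on which an expected squared error of $\varepsilon\rho/200$ is unavoidable, although each has a model with losses at most $\varepsilon^2$ and $\rho^2$.

**Proof**

*Step 1: the systems.* Put

$$n=m+1,\qquad c=\sqrt{\varepsilon\rho/12},\qquad\gamma=\sqrt{3\rho/\varepsilon}.$$

Then $6c/\gamma=\varepsilon$, $2c\gamma=\rho$, $c\ge4\varepsilon$ and $\gamma\ge1$. Regard $H=\mathbb C^{n+1}$ as a real Hilbert space, and let $\mathbf e_0,\dots,\mathbf e_n$ be its standard complex basis. Set $\beta_0=\gamma$ and $\beta_j=2^{j-1}\gamma^2$ for $1\le j<n$. Define real vectors $\psi^\pm$ by

$$\psi_0^\pm=1,\qquad\psi_1^\pm=\pm1/\gamma,\qquad\psi_2^\pm=-1/\gamma,\qquad\psi_{j+1}^\pm=-\tfrac12\psi_{j-1}^\pm\quad(2\le j<n).$$

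Let $J_\pm$ be the real symmetric tridiagonal matrix with off-diagonal entries $\beta_0,\dots,\beta_{n-1}$. Its diagonal is zero, except for the last entry, which is $-\beta_{n-1}\psi^\pm_{n-1}/\psi^\pm_n$. Checking each row and summing a geometric series gives

$$J_\pm\psi^\pm=\pm\mathbf e_0,\qquad|\psi^\pm-\mathbf e_0|^2\le\frac8{3\gamma^2}\le\frac4{\gamma^2}.\tag{22}$$

Take $\mathcal A_\pm=iJ_\pm$, which is skew-symmetric for the real inner product, and $y^{\rm init}=c\,\mathbf e_0$. The solutions are $y_\pm(t)=c\,e^{itJ_\pm}\mathbf e_0$. Let $\mathcal M$ be the real span of the two functions $v_\pm(t)=c\,e^{\pm it}\mathbf e_0$.

*Step 2: the good models.* By (22), the function $e^{\pm it}\psi^\pm$ has residual $\pm ie^{\pm it}(\psi^\pm-\mathbf e_0)$. The flow is unitary, so Duhamel's formula gives

$$|e^{itJ_\pm}\psi^\pm-e^{\pm it}\psi^\pm|\le2t/\gamma.$$

Replacing $\psi^\pm$ by $\mathbf e_0$ in both terms costs at most $4/\gamma$. Thus $|y_\pm-v_\pm|\le6c/\gamma=\varepsilon$ on $[0,1]$.

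The residual of $v_\pm$ is $ic\,e^{\pm it}(\pm\mathbf e_0-\gamma\mathbf e_1)$, whose length is at most $2c\gamma=\rho$. Both models satisfy the initial condition exactly. This proves the first claim.

*Step 3: indistinguishability.* Here $V=\mathbb C\mathbf e_0$. The vector $J_\pm^j\mathbf e_0$ is supported on the indices $0,\dots,j$, and the two matrices differ only in their last diagonal entry. Hence $\mathcal A_+^j=\mathcal A_-^j$ on $V$ for $j\le m$. The output of a depth-$m$ method therefore has the same distribution for both equations.

In $L^2(0,1;H)$,

$$\|y_+-y_-\|_{L^2}\ge2c\Big(\int_0^1\sin^2t\,dt\Big)^{1/2}-2\varepsilon\ge c-2\varepsilon\ge c/2.$$

For any function $\hat u$, the average of $\|\hat u-y_+\|_{L^2}^2$ and $\|\hat u-y_-\|_{L^2}^2$ is at least

$$\tfrac14\|y_+-y_-\|_{L^2}^2\ge\frac{c^2}{16}=\frac{\varepsilon\rho}{192}.$$

Taking expectations proves the second claim. ∎

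### A.5 THEOREM 5

**Statement** On the oscillator, a tuned run has expected supervised loss $O(\omega^4/W^3)$. Every network with $L_{PI}\le1$ has squared $L^2$ norm at most $2\omega^{-2}+30((W+1)/\omega^2)^{2/3}$.

**Proof**

*Part 1.* The piecewise linear interpolant $v$ of $y=e^{i\omega t}$ at the points $j/W$ belongs to $\mathcal M_W$. Since $|\partial_t^2y|=\omega^2$,

$$|v-y|\le\frac{\omega^2}{8W^2},\qquad|\partial_tv-\partial_ty|\le\frac{\omega^2}{2W}.$$

For $W\ge\omega$, its residual is at most $\omega^2/(2W)+\omega^3/(8W^2)\le\omega^2/W$. Also $v(0)=1$. Apply (12) with $\Lambda=0$.

*Part 2.* Let $r=\partial_tu-i\omega u$ and assume $L_{PI}(u)\le1$. By Duhamel's formula,

$$|u(t)-y(t)|\le|u(0)-1|+\int_0^1|r|\,dt\le\sqrt2,$$

so $|u|^2\le6$.

The function $u$ has at most $W+1$ affine pieces. On a piece $I$ of length $l$ and slope $c$, the residual $r=c-i\omega u$ is affine with slope $-i\omega c$. Hence $\int_I|r|^2\ge\omega^2|c|^2l^3/12$, and

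$$\omega^2\int_I|u|^2\le2\int_I|r|^2+2l|c|^2\le\Big(2+\frac{24}{\omega^2l^2}\Big)\int_I|r|^2.$$

Use this estimate on pieces of length at least $l_0$, and $|u|^2\le6$ on the others. We get

$$\int_0^1|u|^2dt\le\frac2{\omega^2}+\frac{24}{\omega^4l_0^2}+6(W+1)\,l_0.$$

The choice $l_0=(\omega^4(W+1))^{-1/3}$ gives the claim. ∎

### A.6 THEOREM 6

**Statement** Under (13), a tuned run has expected squared error $O(M^2h^{2\alpha-2}(h+\nu))$. For smooth solutions, periodized tanh networks satisfy (13).

**Proof**

*The error bound.* Since $Mh^{\alpha-1}\le1$, both $y$ and $v$ are $\Lambda$-regular, with $\Lambda$ depending only on $d$ and $\|y\|_{C^1}$. The interior residual of $(v,p_v)$ is

$$\partial_t\eta+v\cdot\nabla\eta+\eta\cdot\nabla y-\nu\Delta\eta+\nabla(p_v-p).$$

By (13), for a suitable $C_0$ we have $L_{SV}(v)\le\varepsilon^2$ and $L_{PI}(v)\le\rho^2$, where

$$\varepsilon=C_0Mh^\alpha,\qquad\rho=C_0Mh^{\alpha-2}(h+\nu).$$

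Then $\tau=h^2/(h+\nu)\le1$ and $\varepsilon\rho=C_0^2M^2h^{2\alpha-2}(h+\nu)$. Here $\Gamma(w)=\frac12|w(1)|^2+\nu\|\nabla w\|_{L^2}^2$, so (11) gives the claim.

*Tanh networks.* We use Theorem 5.1 of De Ryck et al. (2021) in the following form. Let $F$ be a $C^n$ function on a box in $\mathbb R^D$. For every sufficiently large integer $P$, there is a tanh network $\hat F$ with two hidden layers of width $O(P^D)$ such that

$$\|F-\hat F\|_{C^j}=O\big(P^{j-n}\log^jP\big)\qquad\text{for }0\le j<n.$$

Write $y=\bar y+\operatorname{div}\Psi$. The constant $\bar y$ is the mean of $y^{\rm init}$, and $\Psi\in C^{\alpha+1}$ is periodic with antisymmetric matrix values. In two and three dimensions, $\Psi$ encodes the stream function and the vector potential.

Fix a smooth $\chi$ supported in $(-1,2)^d$ with $\sum_{k\in\mathbb Z^d}\chi(x+k)=1$. The periodization

$$F\mapsto\sum_{k\in\mathbb Z^d}\chi(x+k)\,F(t,x+k)$$

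fixes periodic functions and is bounded on every $C^j$. Let a network on $[0,1]\times[-1,2]^d$ output a pressure and the independent entries of an antisymmetric matrix. Periodize these outputs to get $p_v$ and $\hat\Psi$, and set $v=\bar y+\operatorname{div}\hat\Psi$. Antisymmetry makes $v$ exactly divergence-free.

Apply the approximation theorem to each entry of $\Psi$ with $n=\alpha+1$ and $j\le3$, and to $p$ with $n=\alpha$ and $j=1$. This gives (13) with $h=1/P$, $M=O(\log^3P)$ and width $O(P^{d+1})$. The condition $Mh^{\alpha-1}\le1$ holds for large $P$. ∎

**Sharpness of the classical guarantee under (13)** Take $y=0$, zero pressures, and $1/(2\pi h)\in\mathbb N$. Let $\mathcal M=\{v,u\}$ with

$$v=h^\alpha\sin\Big(\frac{t+x_2}h\Big)\mathbf e_1,\qquad u=\tfrac13h^{\alpha-2}(h+\nu)\,t\,\mathbf e_1.$$

The nonlinear term vanishes for both fields, and $v$ satisfies (13) with an absolute constant $M$. Direct computation gives

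$$L_{PI}(v)\ge\tfrac12h^{2\alpha-4}(h^2+\nu^2)\ge\tfrac14h^{2\alpha-4}(h+\nu)^2>\tfrac19h^{2\alpha-4}(h+\nu)^2=L_{PI}(u).$$

Residual minimization therefore selects $u$, whose $L^2$ error is $h^{\alpha-2}(h+\nu)/\sqrt{27}$.
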